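# Minimax Regret under Recoverable Treatment Fatigue for Every Recruitment Schedule, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health interventions affect users differently, change in effectiveness over time, and cause fatigue. We study all three features together, with one trajectory per user and no resets. Rewards and dynamics are an arbitrary known function of an unknown user effect and an unknown time effect, each from a finite set. Fatigue is an observed finite state whose long-run cost is bounded.

For $N$ users, $T$ decision points and any recruitment schedule, we show that the minimax expected regret, in the worst case over such models, is
$$\tilde\Theta\big(N\sqrt T+T\sqrt N+T\Lambda\big).$$
Here $\Lambda$ is an explicit measure of how crowded the entry dates are. The numbers of actions, fatigue states and effect values, and the bound on the cost of fatigue, are held fixed. If recruitment must finish within $W$ stages, the best schedule has regret $\tilde\Theta(\min(N,T,W)^{-1/2})$ per decision. In the worst case, therefore, more users cannot make up for a short recruitment period. The upper bound needs no additivity, context diversity or limit on variation over time. It is information-theoretic: the algorithm is not computationally efficient.

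## 1 Introduction

A mobile health (mHealth) application repeatedly decides whether to prompt a user. Huch et al. (2024) model the effect of a prompt as a linear function of a user effect plus a time effect. They recruit one user per stage and state a regret bound of order $\sqrt K$ after $K$ stages for their algorithm, RoME. Their benchmark is myopic, and they name accumulating treatment fatigue as a direction for future work.

Fatigue changes what must be learned. A prompt sent now weakens later prompts, so the right action depends on future time effects. When these are unrestricted, a user's own past says nothing about them. Only people who enrolled earlier have seen them, and those people have different user effects. This raises two questions. Does the $\sqrt K$ rate survive when each user is compared with their own optimal long-term policy? How should the study recruit?

We answer both for fatigue that is observed, finite and recoverable (Assumptions 1 and 2). The algorithm

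1. plans for each user in a model built from posterior medians,
2. replans only when the posterior has moved on cells that the user has just visited, and
3. learns only from randomly timed audits of many different lengths.

Our contributions are (a) a regret bound for every recruitment schedule and every finite model with user and time effects that satisfies these assumptions, (b) a lower bound that matches its dependence on $N$, $T$ and the schedule up to logarithms, and (c) the resulting optimal recruitment rates. In particular, the $\sqrt K$ rate does survive under one-per-stage recruitment, even when all decisions in a stage are simultaneous.

## 2 Related Work

Greenewald et al. (2017) introduced action centering to remove an unknown baseline reward. Tomkins et al. (2021) and Huch et al. (2024) pool data through additive user and time effects. These are bandit methods with myopic benchmarks. Dwivedi et al. (2022) allow nonlinear user and time factors, but study inference after the trial.

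Several papers address delayed effects in mHealth. Liao et al. (2020) use a dosage state, and Gao et al. (2024) use a periodic Markov decision process. Mintz et al. (2020), Li et al. (2025) and Pulick et al. (2026) model habituation or adherence through structured dynamics. Dynamic regret bounds for nonstationary reinforcement learning rely on a budget for variation or changes (Cheung et al., 2020; Wei and Luo, 2021), whereas our environment may change completely at every decision point. Xiong et al. (2024) optimize staggered rollouts for estimation. We know of no earlier characterization of regret in terms of the recruitment schedule.

The proof borrows several tools:

- the bounded-span condition (Bartlett and Tewari, 2009);
- information accounting (Russo and Van Roy, 2016), and duality between Bayesian and minimax regret (Bubeck et al., 2015);
- Hellinger bounds for sequential data (Jayram, 2009; Foster et al., 2021);
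- medians in metric spaces (Hsu and Sabato, 2016);
- logarithmic barriers on occupancy measures (Levy et al., 2023).

Our count of replans is inspired by the subsampling argument of Katz and Trevisan (2000) for locally decodable codes. We prove the versions that we use.

## 3 Setting

### 3.1 Problem Statement

There are $N$ users, each with $T$ decision points. A known *schedule* gives user $i$ an integer entry stage $k_i\ge0$, and the *cell* $(i,t)$ takes place at stage $k_i+t$.

In cell $(i,t)$ the learner observes a fatigue state $Z_{i,t}\in\mathcal Z$ and a context $S_{i,t}\sim\nu_{i,t}(\cdot\mid Z_{i,t})$ in $\mathcal S$. It chooses $A_{i,t}\in\mathcal A$, then observes a reward $Y_{i,t}\in\{0,1\}$ and the next state. Given $(z,s,a)$, the reward has mean $r_{i,t}(z,s,a)$ and the next state has law $P_{i,t}(\cdot\mid z,s,a)$. Their joint law is any fixed kernel with these marginals.

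Each cell uses fresh randomness, and the initial states are known. The sets $\mathcal Z,\mathcal S,\mathcal A$ are finite, and we put $\kappa=|\mathcal Z||\mathcal A|$. No bound will depend on $|\mathcal S|$. Decisions are *simultaneous*: an action may depend only on data from earlier stages and on the user's current state and context.

**Assumption 1 (user and time effects).** There are known maps $F_{i,t}$ such that
$$(\nu_{i,t},r_{i,t},P_{i,t})=F_{i,t}(u_i,v_t).$$
Each unknown $u_i$ and $v_t$ lies in a known set of at most $e^b$ elements, where $b\ge1$.

We call $F$ the *model* and write $\theta=(u_1,\dots,u_N,v_1,\dots,v_T)$. An *environment* is a value of $\theta$ together with compatible joint kernels.

A *component* is one of the objects $\nu_{i,t}(\cdot\mid z)$, $r_{i,t}(z,s,a)$ or $P_{i,t}(\cdot\mid z,s,a)$. Its *candidates* are its values as $(u_i,v_t)$ varies. A *patchwork* for user $i$ selects one candidate for each of that user's components, possibly using different effects for different components. It defines a Markov decision process with optimal values $V_t(z)$, where $V_{T+1}=0$. The user's true process is one patchwork.

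**Assumption 2 (recoverability).** There is a known $D\ge1$ such that every patchwork satisfies $\max_zV_t(z)-\min_zV_t(z)\le D$ for all $t$.

Two common forms of fatigue satisfy this assumption for all rewards.

- *Finite memory.* The state is a known function of the last $D$ treatments, such as the time since the last prompt, capped at $D$. Two trajectories given the same treatments merge within $D$ steps.
- *Spontaneous recovery.* Every candidate transition reaches a fixed rested state with probability at least $1/D$. The span at time $t$ is then at most $1$ plus $1-1/D$ times the span at time $t+1$.

Some such assumption is needed. If the first action selects an absorbing state and $u_i$ determines which state is good, regret is linear.

With $V_{i,1}$ the true optimal value of user $i$, define
$$\operatorname{Regret}=\sum_{i=1}^N\Big\{V_{i,1}(Z_{i,1})-\mathbb E\sum_{t=1}^TY_{i,t}\Big\}.$$
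The benchmark knows the user's effect and all future time effects.

### 3.2 Differential Rewards and Continuous Effects

Unknown baselines and clipped treatment probabilities fit this setting. Suppose there are $q$ treatment arms and a control arm. Let an action be a pair $(\bar a,\pi)$ with $\pi\in\{\pi_{\min},\pi_{\max}\}\subset(0,1)$. It delivers control with probability $\pi$ and arm $\bar a$ otherwise. Every clipped rule is a mixture of these $2q$ actions.

Let $B$ indicate treatment. Suppose the raw reward satisfies $|R|\le M$ and has conditional mean $g_{i,t}(s)+B\Delta_{i,t}(z,s,\bar a)$, with $g_{i,t}$ arbitrary and unknown. The action-centered reward $\tilde R=R(B-1+\pi)/\pi$ has mean $(1-\pi)\Delta_{i,t}$. Draw $Y$ as a Bernoulli variable with mean $1/2+\pi_{\min}\tilde R/(2M)$.

The baseline now affects only the joint law of $Y$ and the next state, which Assumption 1 leaves free. If the context law does not depend on $z$, all policies have the same expected baseline. Regret in $R$ is then $2M/\pi_{\min}$ times regret in $Y$.

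Bounded $d$-dimensional effects are covered when $F$ is Lipschitz, with laws compared in total variation. Replace the effects by a net that changes each component by at most $(NT)^{-2}$. Coupling the two studies changes regret by $O(1)$, and $b=O(d\log(2NT))$ for a fixed radius and Lipschitz constant. This includes RoME's additive linear differential reward. Unlike Huch et al., we require bounded rewards and a model for the context law.

## 4 Algorithm Components

We construct an algorithm for a given finitely supported prior on environments. Duality will remove the prior. We may assume that $T$ is a power of two, by appending *idle* cells with zero reward and unchanged state.

### 4.1 Audits and the Public Record

Fix a power of two $L\le T$. An *interval* will mean a dyadic subinterval of $\{1,\dots,T\}$ of length at most $L$. Each pair $(i,J)$ has an independent coin. The coin is *passive* with probability $|J|/(4L)$, *active* with the same probability, and *off* otherwise.

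The pair $(i,J)$ owns a *slot* at the end of stage $k_i+\max J$. Slots within a stage are ordered by increasing $|J|$, then by user. In its slot, the pair adds its coin to a public record. If the coin is not off, it also adds the user's trajectory on $J$, including the final state. Users learn about one another only through this record.

Let $\mathcal H_n$ be the first $n$ entries, and let $\Pi_n$ be the posterior of $\theta$ given $\mathcal H_n$.

### 4.2 Median Models

Measure distances between mean rewards by absolute difference. For laws, use the Hellinger distance $h$, where $h^2(p,p')=1-\sum\sqrt{pp'}$.

Each user holds a *reference posterior*. For each component, take a closed ball of smallest radius that is centered at a candidate and has reference probability greater than $1/2$. The centers form a patchwork, which we call the user's *nominal model* and mark with tildes.

For any patchwork, define
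$$\bar V_t=V_t-\min_zV_t(z),\qquad c_t=\min_zV_t(z)-\min_zV_{t+1}(z),$$
$$Q_t=r_t+P_t\bar V_{t+1},\qquad \Gamma_t(z,s,a)=\max_{a'}Q_t(z,s,a')-Q_t(z,s,a).$$
We call $\Gamma_t$ the *gap*. The *greedy* policy takes actions with nominal gap $\tilde\Gamma_t=0$.

### 4.3 Probes

Fix a nominal model, an interval $J$ and a starting state. A deterministic history-dependent policy on $J$ is *cheap* if $\sum_{t\in J}\tilde\Gamma_t\le46D$ along every sequence of states and contexts. There are finitely many cheap policies, and the greedy policy is one of them.

Let $d^\pi(t,z,s,a)$ be the nominal probability that $\pi$ visits $(z,s,a)$ at time $t$. Extend this linearly to distributions $p$ on cheap policies. Choose $p$ to maximize
$$\sum_{t,z,s,a}\tilde\nu_t(s\mid z)\log d^p(t,z,s,a),\tag{1}$$
where the sum is over tuples that some cheap policy visits with positive nominal probability. A *probe* on $J$ is a policy drawn from $p$.

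## 5 Audited Planning Algorithm

### 5.1 Algorithm Description

**Algorithm 1.** Just before its first decision, user $i$ takes the current posterior as its reference and sets $\tau=0$. At each decision point $t$ it does the following.

1. If an interval with an active coin starts at $t$, draw a probe for the shortest such interval. It replaces any probe in progress.
2. Follow the current probe if there is one, and act greedily otherwise. A probe expires when its interval ends.
3. Immediately before every slot of this stage, compare the current posterior with the reference. If their marginals on $(u_i,v_{t'})$ differ by more than $1/4$ in total variation for some $t'\in(\tau,t]$, then *replan*: adopt the current posterior as the reference, set $\tau=t$, and cancel any probe.

The posteriors are well defined by induction over the slots. Replans and nominal models are functions of the record.

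### 5.2 Regret Bound

Let $N_\ell$ be the largest number of users whose entry stages can be covered by $\ell$ windows of $\ell$ consecutive stages each. The *crowding* of the schedule is
$$\Lambda=\max_{\ell\ge1}\frac{N_\ell}{\ell}.$$
Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** Under Assumptions 1 and 2, for every schedule there is a randomized algorithm with simultaneous decisions such that, in every environment,
$$\operatorname{Regret}\le CD\log^2(2T)\Big\{\sqrt{\kappa b\,NT(N+T)}+b\big(N\sqrt T+T\Lambda\big)\Big\}.$$

Appendix A proves this bound for the Bayesian regret of Algorithm 1 under every prior, and then applies the minimax theorem.

There are two main difficulties. The first is that each replan may cost $D$, and one discovery may cause every user to replan. The total entropy $(N+T)b$ therefore does not control this cost. Lemma 5 instead conditions on the effects of about $\sqrt T$ users with well-separated entry dates. Their joint entropy is small, and they pass each time point during disjoint periods.

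The second is that a user's exploration can influence other users, and hence the moment at which its own probe is cancelled. Withholding an audit until it ends removes this dependence. Auditing at every length keeps the resulting delay from being costly.

## 6 Recruitment Designs

**Theorem 2.** For every $N$, $T$ and schedule, there is a model satisfying Assumptions 1 and 2, with $|\mathcal Z|=|\mathcal A|=2$, $b=D=1$ and known dynamics, in which every algorithm has
$$\operatorname{Regret}\ge c\big(N\sqrt T+T\sqrt N+T\Lambda\big)$$
in some environment. This holds even if the users in a stage are treated one at a time with immediate feedback.

The proof is in Appendix B. The only fatigue it uses is that a prompt has no effect directly after another prompt.

Together, the theorems determine the worst-case minimax regret for every schedule, up to $\log^2(2T)$ and factors depending on $\kappa,b,D$. The dependence on the schedule is absent from ordinary bandits. With $|\mathcal Z|=1$ and immediate feedback, the finite-class bound of Foster and Rakhlin (2020) gives $O(\sqrt{|\mathcal A|b\,NT(N+T)})$ for any order of the cells.

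**Corollary 1.** Suppose recruitment must take place within $W$ consecutive stages. Fix bounds $|\mathcal Z|,|\mathcal A|\ge2$ and $b,D\ge1$. Under the best schedule, the worst-case minimax regret per decision is $\tilde\Theta(\min(N,T,W)^{-1/2})$. Recruiting as evenly as possible attains this rate.

*Proof.* Taking $\ell=\lceil\sqrt W\rceil$ gives $\Lambda\ge N/(2\sqrt W)$ for every such schedule. If at most $m$ users enter per stage, then $N_\ell\le\min(m\ell^2,N)\le\ell\sqrt{mN}$. Even recruitment has $m=\lceil N/W\rceil$, so $\Lambda\le N/\sqrt W+\sqrt N$. Apply Theorems 1 and 2. ∎

Regret equals the expected sum of the true gaps $\Gamma_{i,t}$ of the chosen actions. Weighting these gaps by stage gives the non-myopic version of the criterion used by Huch et al.

**Corollary 2.** Let $N=T=K$ and $k_i=i-1$. Under Assumptions 1 and 2, some algorithm with simultaneous decisions satisfies, in every environment,
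$$\sum_{k=1}^K\frac1k\sum_{i+t-1=k}\mathbb E\,\Gamma_{i,t}\le CD\big(\sqrt{\kappa b}+b\big)\sqrt K\log^2(2K).$$

The proof is in Appendix A.5.

## 7 Discussion

With recoverable fatigue, the length of the recruitment period limits worst-case regret in the same way as the number of users and the length of follow-up. Staged recruitment provides enough of it to learn each user's long-term policy from a single trajectory, at the rate previously stated for myopic decisions.

The results have limits. The algorithm uses exact posteriors and a minimax mixture, so it establishes what is statistically possible and is not ready for deployment. The guarantees are in expectation. The lower bound is a worst case over models, and particular models may be easier. We do not claim the optimal dependence on $\kappa$, $b$ or $D$. Efficient algorithms and unobserved fatigue states remain open.

## Appendix A. Regret Bound

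### A.1 Preliminaries

We use the standard inequalities $\mathrm{TV}\le\sqrt2\,h$, $\mathrm{KL}\ge2h^2$ and $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

**Lemma 1.** Let $\mathbb P,\mathbb P'$ be laws of a finite sequence, given by transition kernels defined at every history. Let $x_j$ be the squared Hellinger distance between their $j$th kernels at the realized history. Put $f=\min(1,\sum_jx_j)$ and $h=h(\mathbb P,\mathbb P')$. Then
$$\mathbb Ef+\mathbb E'f\le4h^2,\qquad h^2\le64\,\mathbb Ef.$$

*Proof.* Let $\mathbb G$ have kernels $\sqrt{p_jp_j'}/(1-x_j)$, chosen arbitrarily when $x_j=1$. Then $\sqrt{\mathbb P\mathbb P'}=\mathbb G\prod_j(1-x_j)$, and the same identity holds for prefixes. Hence
$$h^2=\mathbb E_{\mathbb G}\Big[1-\prod_j(1-x_j)\Big].$$
Since $(1+\sum_jx_j)\prod_j(1-x_j)\le1$, we have $\sum\sqrt{\mathbb P\mathbb P'}\,f\le h^2$. The first claim follows from
$$\mathbb P+\mathbb P'=2\sqrt{\mathbb P\mathbb P'}+(\sqrt{\mathbb P}-\sqrt{\mathbb P'})^2.$$

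For the second claim, let $\phi_j$ be the $j$th increment of $\min(1/2,\sum_{l\le j}x_l)$. It depends only on the history before step $j$. Where $\phi_j>0$, we have $\prod_{l<j}(1-x_l)\ge1/2$, so $\mathbb G\le2\sqrt{\mathbb P\mathbb P'}$ on that history. By Cauchy–Schwarz and the first claim,
$$h^2\le\mathbb E_{\mathbb G}f\le2\sum_j\mathbb E_{\mathbb G}\phi_j\le4\sqrt{\mathbb Ef\;\mathbb E'f}\le8h\sqrt{\mathbb Ef}.\qquad∎$$

For two patchworks, define their local distance at $(z,s,a)$ by
$$\varepsilon_t=\tfrac13\big\{h(\nu_t,\nu_t')+|r_t-r_t'|+h(P_t,P_t')\big\}\in[0,1].$$
Along a trajectory, $\varepsilon_t$, $r_t$ and $\Gamma_t$ are evaluated at $(Z_t,S_t,A_t)$.

**Lemma 2.** Generate step $t$ from the unprimed patchwork, with any rule for choosing the action. Conditionally on the past and on $Z_t$,
$$\Big|\mathbb E\big[r_t+\Gamma_t'+\bar V'_{t+1}(Z_{t+1})\big]-c_t'-\bar V_t'(Z_t)\Big|\le9D\,\mathbb E\varepsilon_t.$$
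Moreover, $0\le c'_t\le2D$.

*Proof.* The Bellman equation reads
$$c_t'+\bar V_t'(z)=\sum_s\nu_t'(s\mid z)\max_aQ_t'(z,s,a).$$
We have $\bar V'_{t+1}\in[0,D]$ and $Q'_t\in[0,2D]$. Choosing $z$ with $\bar V_t'(z)=0$ gives the bound on $c_t'$.

Replacing $r_t,P_t,\nu_t$ by their primed versions makes the expression in the lemma zero. The replacements cost at most
$$\mathbb E|r_t-r_t'|+D\,\mathbb E\,\mathrm{TV}(P_t,P_t')+2D\,\mathrm{TV}(\nu_t,\nu_t')\le9D\,\mathbb E\varepsilon_t.\qquad∎$$

From now on, $\varepsilon_t$ compares the true process with the nominal model.

### A.2 Properties of Probes

Fix a true process, a nominal model, an interval $J=[t_0,t_1)$ and a starting state. Write $\tilde{\mathbb E}$ for expectation under the nominal dynamics, and put
$$\mathcal E_J=\max_{\pi\text{ cheap}}\tilde{\mathbb E}^\pi\sum_{t\in J}\varepsilon_t.$$
The next two lemmas show that either the nominal model misses little value on $J$, or a probe is likely to encounter its errors.

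**Lemma 3.** If $\mathcal E_J\le1$, then $\sum_{t\in J}(c_t-\tilde c_t)\le33D$.

*Proof.* Let $\delta(t)=\sum_{t_0\le t'<t}(c_{t'}-\tilde c_{t'})$. Run a cheap policy in the nominal model. Let $\sigma\in[t_0,t_1]$ be a random time such that $\{t<\sigma\}$ is determined before $S_t$ is drawn.

Apply Lemma 2 twice, taking the primed patchwork to be first the truth and then the nominal model. Subtract the results and sum over $t<\sigma$. The value terms telescope to at most $2D$ in absolute value, so
$$\Big|\tilde{\mathbb E}\Big[\delta(\sigma)+\sum_{t<\sigma}\tilde\Gamma_t-\sum_{t<\sigma}\Gamma_t\Big]\Big|\le2D+9D\mathcal E_J\le11D.\tag{2}$$
The greedy policy with deterministic $\sigma$ shows that $\delta(t)\ge-11D$ for every $t$.

Now follow a true optimal policy until the accumulated nominal gap reaches $44D$, and act greedily afterwards. A single gap is at most $2D$, so this policy is cheap. Let $\sigma$ be the time of the switch, or $t_1$ if there is none. Since $\Gamma_t=0$ before $\sigma$, (2) gives
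$$\tilde{\mathbb E}[\delta(\sigma)+11D]+\tilde{\mathbb E}\sum_{t<\sigma}\tilde\Gamma_t\le22D.$$
Both random variables are nonnegative. By Markov's inequality, $\sigma=t_1$ with probability at least $1/2$. Therefore $\delta(t_1)+11D\le44D$. ∎

**Lemma 4.** If $\mathcal E_J>1$, then a probe run on all of $J$ under the true dynamics satisfies
$$\mathbb E\min\Big(1,\sum_{t\in J}\varepsilon_t^2\Big)\ge\frac{c}{\kappa|J|}.$$

*Proof.* Let $\pi$ attain $\mathcal E_J$ and set $\bar\varepsilon=\varepsilon/\mathcal E_J$, so that $\sum d^\pi\bar\varepsilon=1$. Differentiating (1) at its maximizer in the direction of $\pi$ gives
$$\sum\tilde\nu\,\frac{d^\pi}{d^p}\le\sum\tilde\nu\le\kappa|J|.$$

Run the probe in the nominal model. Let $X_t$ be the value of $(d^\pi/\tilde\nu)\bar\varepsilon^2$ at $(t,Z_t,S_t,A_t)$, and let $X=\sum_tX_t$. Since $d^\pi\le\tilde\nu$, we have $X_t\le\varepsilon_t^2\le1$. Cauchy–Schwarz gives
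$$1=\Big(\sum d^\pi\bar\varepsilon\Big)^2\le\Big(\sum\tilde\nu\,\frac{d^\pi}{d^p}\Big)\Big(\sum d^p\,\frac{d^\pi}{\tilde\nu}\,\bar\varepsilon^2\Big)\le\kappa|J|\,\tilde{\mathbb E}X.$$

Given the past and $Z_t$, the mean of $X_t$ is at most $\sum_{z,s,a}d^\pi(t,z,s,a)\bar\varepsilon_t(z,s,a)$. These deterministic bounds sum to one over $t$. Expanding $X^2$ therefore gives $\tilde{\mathbb E}X^2\le3\tilde{\mathbb E}X$.

Let $f=\min(1,\sum_t\varepsilon_t^2)$. Using $\min(1,x)\ge x/3-x^2/18$, we obtain
$$\tilde{\mathbb E}f\ge\frac{\tilde{\mathbb E}X}{6}\ge\frac1{6\kappa|J|}.$$

It remains to change measure. Let $h$ be the Hellinger distance between the true and nominal laws of the drawn policy, states, contexts and actions. The squared distances between their kernels sum to at most $9\sum_t\varepsilon_t^2$. Lemma 1 gives $h^2\le576\,\mathbb Ef$. Finally, $\tilde{\mathbb P}\le2\mathbb P+2(\sqrt{\tilde{\mathbb P}}-\sqrt{\mathbb P})^2$ implies
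$$\tilde{\mathbb E}f\le2\,\mathbb Ef+4h^2\le C\,\mathbb Ef.\qquad∎$$

### A.3 The Number of Replans

Expectations now include the prior. Let $\lambda=\log_2(2T)$, and let $\mathsf R$ be the total number of replans.

**Lemma 5.** $\mathbb E\mathsf R\le C\lambda b\,(N\sqrt T+T\Lambda)$.

*Proof.* A replan at decision point $t$ has *age* $t-\tau$. Fix $\ell\in\{1,2,4,\dots,T\}$. We count replans with age in $(\ell/2,\ell]$, which we call $\ell$-replans. Each user has at most $2T/\ell$ of them.

*Step 1: a separated group.* Let $I$ be a set of users whose entry stages differ pairwise by at least $2\ell$, and write $u_I=(u_i)_{i\in I}$. We claim that the expected number of $\ell$-replans in $I$ is at most
$$8b\,(|I|^2+T).\tag{3}$$

For $n\le n'$, define
$$U(n,n')=\mathrm{KL}\big(\Pi_{n'}(u_I)\,\|\,\Pi_n(u_I)\big),$$
$$G_{t'}(n,n')=\sum_{u_I}\Pi_{n'}(u_I)\,\mathrm{KL}\big(\Pi_{n'}(v_{t'}\mid u_I)\,\|\,\Pi_n(v_{t'}\mid u_I)\big).$$
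Both are nonnegative. Posteriors are martingales, so for stopping times $n\le n'$,
$$\mathbb EU(n,n')=H(u_I\mid\mathcal H_n)-H(u_I\mid\mathcal H_{n'}),$$
$$\mathbb EG_{t'}(n,n')=H(v_{t'}\mid u_I,\mathcal H_n)-H(v_{t'}\mid u_I,\mathcal H_{n'}),$$
where $H$ denotes conditional entropy.

For a user $i\in I$, let $n_0\le n_1\le\dots\le n_T$ be the record lengths at which its references are chosen, padded with the final length. These are stopping times. Suppose its $j$th replan is an $\ell$-replan caused by the time point $t'$. Pinsker's inequality and the chain rule give
$$U(n_{j-1},n_j)+G_{t'}(n_{j-1},n_j)\ge1/8.\tag{4}$$

The $U$ terms, summed over all $j$, have expectation at most $H(u_I)\le|I|b$. Summing over users gives $|I|^2b$.

For the $G$ terms, let $n(k)$ be the number of slots through stage $k$. Since $\tau<t'\le t\le\tau+\ell$, both $n_{j-1}$ and $n_j$ in (4) lie in the deterministic range
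$$\big[\,n(k_i+t'-\ell-1),\ n(k_i+t'+\ell-1)\,\big].$$
For fixed $(i,t')$, clip all the times $n_j$ to this range. The clipped times are still stopping times. Sum $G_{t'}$ over consecutive clipped times. This sum includes every term from (4) that belongs to $(i,t')$. Its expectation is at most the decrease of $H(v_{t'}\mid u_I,\mathcal H_n)$ across the range.

For different users in $I$, these ranges have disjoint interiors. The decreases therefore total at most $b$ for each $t'$, and at most $Tb$ overall. This proves (3).

*Step 2: forming groups.* Partition the stages into bins of length $\ell$. The $\ell$ bins with the most entrants contain at most $N_\ell\le\ell\Lambda$ users. Those users make at most $2T\Lambda$ $\ell$-replans.

Every other bin contains at most $\Lambda$ users. Label each remaining user by its bin index modulo $3$ and its rank within the bin. This gives at most $3\Lambda$ classes, each separated as in Step 1. Divide each class into groups of size $\lceil\sqrt T\rceil$, with at most one smaller group per class. There are at most $3\Lambda+N/\sqrt T$ groups, and $\sum_I|I|^2\le2N\sqrt T$.

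By (3), the expected number of $\ell$-replans is at most $2T\Lambda+24b(N\sqrt T+T\Lambda)$. Sum over the $\lambda$ values of $\ell$. ∎

### A.4 Information from Audits

Call $(i,J)$ *quiet* if both of the following hold:

- all of user $i$'s coins on proper subintervals of $J$ are off;
- user $i$ does not replan between its first decision in $J$ and the slot of $(i,J)$, including the check immediately before that slot.

Quietness is determined by the record before the slot. On a quiet pair, one nominal model is in force throughout $J$.

Generate the study from independent primitives: the environment, the coins, one seed for each possible probe, and the seeds for each cell. Let $\mathcal G_{i,J}$ be generated by all primitives except the coin of $(i,J)$, its probe seed, and user $i$'s cell seeds in $J$.

**Lemma 6.** The event that $(i,J)$ is quiet belongs to $\mathcal G_{i,J}$. On this event, the record before its slot, the nominal model on $J$ and the starting state of $J$ are determined by $\mathcal G_{i,J}$.

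*Proof.* The coins on proper subintervals belong to $\mathcal G_{i,J}$. Suppose they are all off. Every earlier slot of user $i$ concerns either an interval that ends before $J$ begins, or a proper subinterval of $J$. Slots of the second kind publish only "off."

The excluded primitives first affect user $i$ at time $\min J$, and other users can be affected only through the record. By induction over slots, they do not affect the record before the slot of $(i,J)$. Replans and nominal models are functions of that record. The starting state is generated before $J$. ∎

Define the audited error
$$f_{i,J}=\mathbf 1\{(i,J)\text{ is quiet and its coin is not off}\}\,\min\Big(1,\sum_{t\in J}\varepsilon_{i,t}^2\Big).$$

**Lemma 7.** $\sum_{i,J}\mathbb Ef_{i,J}\le384\,(N+T)b$.

*Proof.* We first record a property of the median. Let $y$ be any candidate for a component, at distance $\rho$ from the nominal value. The set of candidates at distance less than $\rho/2$ from $y$ has reference probability at most $1/2$.

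To see this, suppose otherwise. Then some closed ball around $y$ of radius $\rho'<\rho/2$ has probability greater than $1/2$. The ball defining the median has radius at most $\rho'$, and the two balls intersect. This gives $\rho\le2\rho'$, a contradiction.

Now condition on a record, just before the slot of $(i,J)$, for which the pair is quiet. Let $\Pi$ be the posterior. Let $\mathbb P_\theta$ be the conditional law of the new entry given $\theta$, and let $\mathcal I$ be the conditional mutual information between $\theta$ and that entry. For independent $\theta,\theta'\sim\Pi$, the bound $\mathrm{KL}\ge2h^2$ and the triangle inequality give
$$\mathcal I\ge\tfrac12\,\mathbb E\,h^2(\mathbb P_\theta,\mathbb P_{\theta'}).\tag{5}$$

Reveal the entry sequentially: first the coin and starting state, then each context, action, and pair of reward and next state. By Lemma 6, the cell seeds in $J$ remain fresh after conditioning on $\theta$ and the record. Thus each context has the conditional law specified by $\theta$. Each pair of reward and next state has the conditional marginals specified by $\theta$. At histories of probability zero, choose kernels with these same properties.

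Fix $\theta$ and a published trajectory, and index the $3|J|$ components that it uses by $m$. Let $\rho_m(\theta,\theta')$ be the distance between the values of component $m$ under $\theta$ and $\theta'$. Let $\rho_m$ be the distance from its value under $\theta$ to the nominal value.

By data processing, the squared Hellinger distance for a reward and next state is at least the larger of $h^2(P,P')$ and $(r-r')^2/2$. In the notation of Lemma 1, it follows that
$$\sum_jx_j\ge\frac13\sum_m\rho_m(\theta,\theta')^2\ge\frac{X'}{12},\qquad X'=\sum_m\rho_m^2\,\mathbf 1\{\rho_m(\theta,\theta')\ge\rho_m/2\}.$$

Each indicator depends on $\theta'$ through a single pair $(u'_i,v'_t)$ with $t\in J$. It equals one with reference probability at least $1/2$. The user passed the check immediately before this slot, so it equals one with $\Pi$-probability at least $1/4$.

Put $X=\sum_m\rho_m^2$. Then $X'\le X$ and $X\ge\sum_t\varepsilon_{i,t}^2$. For $X>0$, concavity gives $\min(1,X')\ge(X'/X)\min(1,X)$, so
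$$\mathbb E_{\theta'}\min(1,X')\ge\tfrac14\min(1,X).$$
Combining this with (5) and the first inequality of Lemma 1 yields
$$\mathcal I\ge\frac12\cdot\frac14\cdot\frac1{12}\cdot\frac14\;\mathbb E[f_{i,J}\mid\text{record}].$$
By the chain rule, the expected information over all slots is at most $H(\theta)\le(N+T)b$. ∎

Call $(i,J)$ *good* if it is quiet, its coin is off, $\sum_{t\in J}\varepsilon_{i,t}\le1$, and $\mathcal E_J\le1$. Here $\mathcal E_J$ uses the user's actual starting state and nominal model. Let $\mathsf B$ be the number of pairs that are not good.

**Lemma 8.**
$$\mathbb E\mathsf B\le\lambda\,\mathbb E\mathsf R+\lambda^2NT/L+CL\kappa(N+T)b.$$

*Proof.* A pair that is not good falls into at least one of three cases.

*Case 1: the user replans at a decision point in $J$, or a coin on $J$ or one of its subintervals is not off.* Each replan or coin affects at most $\lambda$ intervals. For each length, the expected number of coins that are not off is $NT/(2L)$. This gives the first two terms.

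*Case 2: the pair is quiet, its coin is off, and $\sum_{t\in J}\varepsilon_{i,t}>1$.* Then $\sum_{t\in J}\varepsilon_{i,t}^2>1/|J|$. Changing this coin from off to passive changes nothing before its slot. The probability of this case is therefore at most
$$\frac{4L}{|J|}\,\mathbb P\Big(\text{quiet, passive, }\sum_{t\in J}\varepsilon_{i,t}>1\Big)\le4L\,\mathbb Ef_{i,J}.$$

*Case 3: the pair is quiet and $\mathcal E_J>1$.* By Lemma 6, this event belongs to $\mathcal G_{i,J}$. Given $\mathcal G_{i,J}$, the coin is active with probability $|J|/(4L)$. If it is active, the user runs a fresh probe on all of $J$, with fresh cell seeds. Lemma 4 gives $\mathbb E[f_{i,J}\mid\mathcal G_{i,J}]\ge c/(L\kappa)$ on the event. Its probability is thus at most $CL\kappa\,\mathbb Ef_{i,J}$.

Sum over pairs and apply Lemma 7. ∎

### A.5 Proofs of Theorem 1 and Corollary 2

**Decomposing the regret.** The optimal value of user $i$ is at most $\sum_tc_{i,t}+D$. Apply Lemma 2 along the user's actual trajectory, taking the primed patchwork to be the nominal model in force at each decision.

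The nominal value terms telescope between replans, with a loss of at most $D$ on each stretch. Nominal gaps vanish outside probes and total at most $46D$ during each probe. The expected number of probes is at most $\lambda NT/L$. Hence the Bayesian regret is at most
$$\mathbb E\sum_{i,t}\big(c_{i,t}-\tilde c_{i,t}+9D\varepsilon_{i,t}\big)+CD\big(N+\mathbb E\mathsf R+\lambda NT/L\big).\tag{6}$$

**Bounding the sum.** We bound the first sum in (6) on each sample path. Start from every user's intervals of length $L$. Bisect each interval that is not good, and continue until every piece is good or a singleton. Each bisection adds one piece, so there are at most $NT/L+\mathsf B$ pieces.

A good piece contributes at most $33D+9D$ by Lemma 3. A singleton contributes at most $11D$ by Lemma 2. By Lemmas 5 and 8, the Bayesian regret is therefore at most
$$CD\Big\{\frac{\lambda^2NT}{L}+L\kappa(N+T)b+\lambda^2b\big(N\sqrt T+T\Lambda\big)\Big\}.$$

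Let $L_0=\sqrt{NT/\{\kappa b(N+T)\}}\le\sqrt T$. If $L_0<1$, the bound in Theorem 1 follows from $\operatorname{Regret}\le NT$. Otherwise take $L$ to be the largest power of two not exceeding $L_0$. This gives the stated bound for every finitely supported prior.

**Removing the prior.** There are finitely many deterministic strategies with simultaneous decisions, and Algorithm 1 is a mixture of them. For any finite set of environments, von Neumann's minimax theorem gives one mixture that meets the bound in all of them.

For each environment, the mixtures meeting the bound form a closed subset of a compact simplex. We have just shown that these sets have the finite intersection property. Some mixture therefore lies in all of them. This proves Theorem 1. ∎

**Proof of Corollary 2.** Restart at each stage $2^j$. Regard the epoch of stages $[2^j,2^{j+1})\cap[1,K]$ as a study with $N=T=2^{j+1}$ and $k_i=i-1$. All cells outside the epoch are idle, and the initial states are those observed at the restart. This schedule has $\Lambda\le\sqrt N$.

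Removing the rewards after the epoch changes each optimal value by a common constant, up to an error in $[0,D]$. Thus Assumption 2 holds with $2D$. For the same reason, a user's expected sum of original gaps during the epoch exceeds its regret in this auxiliary study by at most $D$.

Theorem 1 bounds the epoch's expected total gap by $CD(\sqrt{\kappa b}+b)2^{3j/2}\log^2(2K)$. Its stage weights are at most $2^{-j}$. Sum over $j\le\log_2K$. ∎

## Appendix B. Proof of Theorem 2

It suffices to give one model for each of the three terms and use the hardest. In all three, $\mathcal Z=\mathcal A=\{0,1\}$, there is a single context, $Z_{i,1}=0$, and $Z_{i,t+1}=A_{i,t}$. The next state does not depend on the current one, so Assumption 2 holds with $D=1$. Each effect takes at most two values.

**The terms $N\sqrt T$ and $T\sqrt N$.** Let $r_{i,t}(z,a)=1/2+\eta au_i$, with independent uniform signs $u_i$ and $\eta=1/(8\sqrt T)$. Changing $u_i$ changes the reward kernels of only $T$ cells. The divergence between the two laws of the whole study is at most
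$$\frac{4T\eta^2}{1/4-\eta^2}\le\frac12.$$
Their total variation distance is thus at most $1/2$. Averaged over $u_i$, each decision is wrong with probability at least $1/4$. Regret is therefore at least $NT\eta/4=N\sqrt T/32$.

Using signs $v_t$ and $\eta=1/(8\sqrt N)$ gives $T\sqrt N/32$ in the same way.

**The term $T\Lambda$.** Choose $\ell$ with $N_\ell/\ell=\Lambda$. If $T<12\ell$, then $T\Lambda\le12N$ and the first bound suffices. Assume that $T\ge12\ell$.

Take $\ell$ windows covering $N_\ell$ users, and assign each covered user to one window containing its entry stage. Call the users assigned to window $j$ *class $j$*. Let
$$r_{i,t}(z,a)=a(1-z)\,w_{i,t},$$
so that a prompt earns $w_{i,t}$ only when the user is rested.

For class $j$, a *block* is a run of $2\ell$ consecutive decision points in $\{1,\dots,T\}$ that ends at a time $t\equiv j\pmod{2\ell+1}$. Its weights are
$$\tfrac14,\ \underbrace{\tfrac12,\dots,\tfrac12}_{2\ell-2},\ \tfrac12v_t,$$
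where the $v_t$ are independent and uniform on $\{0,1\}$. All other weights are zero. Each covered user has at least $T/(3\ell)-2\ge T/(6\ell)$ blocks. Blocks are separated by a point of weight zero, so an informed policy can begin each one rested.

By prompting at all odd or at all even positions, an informed policy earns at least
$$\frac{\ell-1}2+\max\Big(\frac14,\frac{v_t}2\Big)$$
in a block. Its mean over $v_t$ is $(\ell-1)/2+3/8$.

The learner cannot earn at two consecutive positions. If it prompts a rested user at the first position, its sum of mean rewards in the block is at most $(\ell-1)/2+1/4$. Otherwise that sum is at most $(\ell-1)/2+v_t/2$.

Which case occurs is independent of $v_t$. Indeed, $v_t$ enters only the rewards of class $j$ at time $t$. User $i$ acts at the first position in stage $k_i+t-2\ell+1$. No member of its class reaches time $t$ before stage $k_i+t-\ell+1$, which is strictly later. Immediate feedback within a stage therefore does not help.

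The learner's expected reward in the block is thus at most $(\ell-1)/2+1/4$, a loss of at least $1/8$. Summing over blocks and covered users gives Bayesian regret at least $N_\ell T/(48\ell)=T\Lambda/48$. Some environment has at least this regret. ∎
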